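# A Short Proof of the Sufficient Conditions for the Sufficiency of Cut-Generating Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-generating functions (CGFs) produce valid inequalities for disjunctive sets $\{x\ge 0: Ax\in B\}$ one column at a time, but some cuts cannot be obtained in this way. Kılınç-Karzan and Yang gave general conditions on the part of $B$ outside the cone generated by $A$ under which a cut is dominated by one from a CGF. We prove their result, for nonempty disjunctive sets, using linear programming duality and one passage to a convergent subsequence. The argument treats all right-hand sides together, so it also yields their results on inequalities that do not separate the origin. We make explicit two provisos without which their printed statements fail. A second use of duality gives their necessary conditions, without assuming that the cut is extreme.

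## 1 Introduction

Given a matrix $A\in\mathbb R^{m\times n}$ and a set $B\subseteq\mathbb R^m$, consider the disjunctive set
$$S(A,B):=\{x\in\mathbb R^n_+ : Ax\in B\},$$
which we assume to be nonempty. Such sets go back to the work of Balas [1] and Johnson [6]. Following Gomory and Johnson [5], one would like to compute each coefficient of a valid inequality by applying a single function, depending only on $B$, to the corresponding column of $A$. Finite-valued functions that do this for cuts $c^\top x\ge1$ are called cut-generating functions (CGFs); see [2] for a survey.

Zambelli [11] showed that CGFs give all cuts when $B$ is a translate of $\mathbb Z^m$ that misses the origin. For closed sets $B$ with $0\notin B$, Conforti et al. [3] proved the same when $\operatorname{cone}(A)=\mathbb R^m$, and showed by an example that some assumption is needed. Cornuéjols, Wolsey and Yıldız [4] weakened the assumption to $B\subseteq\operatorname{cone}(A)$. Kılınç-Karzan and Steffy [7] reproved this result with support functions of truncated dual polyhedra. Using the same functions, Kılınç-Karzan and Yang [8] allowed $B_2:=B\setminus\operatorname{cone}(A)$ to be nonempty and addressed two questions:

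(i) When do finite-valued sublinear functions generate every valid inequality?

(ii) When does a CGF generate a given cut $c^\top x\ge 1$?

Their main result [8, Proposition 3.11 and Corollary 3.12] is a sufficient condition for (ii). Its proof, the only one we know, proceeds in stages. Compact sets $B_2$ are handled by projecting onto the recession cone of the dual polyhedron. A scaling argument extends this to sets $B_2$ that are conically separated from $\operatorname{cone}(A)$. In general, part of $B_2$ is covered by truncated conic neighborhoods, and two further limit arguments place the remainder in the separated case.

We replace these stages by one observation. If no truncation works, then the points of $B$ at which successive truncations fail have a limit point or a limiting direction, and this limit violates the hypothesis. The resulting Proposition 3.2 applies to any right-hand side. The sufficient conditions of [8] for both questions follow by checking its two hypotheses. For (ii) we assume $0\notin\operatorname{cl}(B_2)$, and we read one condition of [8, Corollary 3.12] as a condition on rays rather than on points. Remark 3.5 shows that these provisos cannot be dropped.

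The tools are not new. The truncated support functions and the treatment of $B\cap\operatorname{cone}(A)$ come from [7], and the distinction between limit points and limiting rays of $B_2$ is drawn in [8]. Extracting a limit point or a limiting direction from a sequence is a standard device of variational analysis [9, Chapter 3]. Our contribution is to apply it directly to the failures of the truncations, so that no intermediate case or covering is needed.

Section 2 fixes notation and lists the facts that we use without proof. Section 3 proves the sufficient conditions. Section 4, which the main proof does not use, derives the necessary conditions and ends with an example.

## 2 Notation and Preliminaries

We write $A_i$ for the $i$-th column of $A$ and $e_j$ for the $j$-th unit vector. Set
$$K:=\operatorname{cone}(A)=\{Ax:x\ge0\},\qquad B_1:=B\cap K,\qquad B_2:=B\setminus K .$$
Since $S(A,B)\ne\emptyset$, we have $B_1\neq\emptyset$. We do not assume that $B$ is closed.

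For $X\subseteq\mathbb R^m$, let $\mathbb R_{++}(X):=\{tx:t>0,\ x\in X\}$. Let $\operatorname{dir}(X)$ be the set of *limiting directions* of $X$, that is, the limits of $x^k/\|x^k\|$ with $x^k\in X$ and $\|x^k\|\to\infty$. Both $\operatorname{cl}(X)$ and $\operatorname{dir}(X)$ are contained in $\operatorname{cl}(\mathbb R_{++}(X))$.

### 2.1 Valid Inequalities and Linear Programming

We denote the inequality $\mu^\top x\ge\mu_0$ by $(\mu;\mu_0)$ and call it *valid* if it holds on $S(A,B)$. Its dual polyhedron is
$$D_\mu:=\{\lambda\in\mathbb R^m: A^\top\lambda\le\mu\}.$$
We use three facts from linear programming [10, Chapters 7 and 8].

- **Duality.** If $\min\{\mu^\top x:Ax=b,\ x\ge0\}$ is feasible and bounded below, then $\max\{b^\top\lambda:\lambda\in D_\mu\}$ is attained and has the same value.
- **Farkas' lemma.** If $d\notin K$, there is $w$ with $A^\top w\le0$ and $d^\top w>0$.
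- **Faces.** A polyhedron has finitely many faces, and the maximizers of a linear function over it form a face (possibly the whole polyhedron).

### 2.2 Support Functions and Generation of Inequalities

**Definition 2.1.** A function $f:\mathbb R^m\to\mathbb R$ *generates* $(\mu;\mu_0)$ if

(a) $f(A_i)\le\mu_i$ for $i=1,\dots,n$, and

(b) $\sum_i f(A'_i)x_i\ge\mu_0$ holds on $S(A',B)$ for every matrix $A'$ with $m$ rows.

Thus the inequality produced by $f$ equals or dominates $(\mu;\mu_0)$. For $\mu_0=1$, condition (b) says that $f$ is a CGF.

With $\mu$ fixed and $\rho\ge0$, put $D_{\mu,\rho}:=\{\lambda\in D_\mu:\|\lambda\|_\infty\le\rho\}$ and
$$\sigma(z):=\sup_{\lambda\in D_\mu}z^\top\lambda,\qquad \sigma_\rho(z):=\sup_{\lambda\in D_{\mu,\rho}}z^\top\lambda ,$$
where $\sup\emptyset=-\infty$. The functions $\sigma_\rho$ are nondecreasing in $\rho$ and bounded above by $\sigma$.

**Remark 2.2.** *If $\sigma_\rho\ge\mu_0$ on $B$, then $\sigma_\rho$ generates $(\mu;\mu_0)$.* Indeed, $D_{\mu,\rho}$ is then a nonempty polytope, so $\sigma_\rho$ is finite-valued, piecewise linear and sublinear. Condition (a) holds by the definition of $D_\mu$. Condition (b) holds because $\sum_i\sigma_\rho(A'_i)x_i\ge\sigma_\rho(A'x)\ge\mu_0$ for $x\in S(A',B)$.

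## 3 Sufficient Conditions for Generating Inequalities by Support Functions and CGFs

We begin with what linear programming says inside and outside $K$. Part (i) below is the argument of [7, Proposition 5], with faces in place of vertices because $D_\mu$ need not have a vertex.

**Lemma 3.1.** *Let $(\mu;\mu_0)$ be valid. Then*

*(i) $\sigma_\rho\ge\mu_0$ on $B_1$ for all sufficiently large $\rho$;*

*(ii) $\sigma(d)=+\infty$ for all $d\notin K$.*

*Proof.* (i) Choose one point in each nonempty face of $D_\mu$, and let $\rho$ be at least the $\ell_\infty$-norm of each of these finitely many points. For $b\in B_1$, the program $\min\{\mu^\top x:Ax=b,\ x\ge0\}$ is feasible, and its value is at least $\mu_0$ by validity. By duality, $b^\top\lambda$ attains this value on a nonempty face of $D_\mu$, hence at a chosen point. Thus $\sigma_\rho(b)\ge\mu_0$.

(ii) Since $B_1\ne\emptyset$, part (i) shows that there is some $\lambda\in D_\mu$. Take $w$ from Farkas' lemma. Then $\lambda+tw\in D_\mu$ for all $t\ge0$, and $d^\top(\lambda+tw)\to\infty$ as $t\to\infty$. $\square$

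The next proposition is the main result.

**Proposition 3.2.** *Let $(\mu;\mu_0)$ be valid for the nonempty set $S(A,B)$. Suppose that*

*(C1) $\sigma(d)>\mu_0$ for all $d\in\operatorname{cl}(B_2)\cap K$, and*

*(C2) $\sigma(d)>0$ for all $d\in\operatorname{dir}(B_2)\cap K$.*

*Then, for all sufficiently large $\rho$, we have $\inf_{b\in B}\sigma_\rho(b)\ge\mu_0$, and $\sigma_\rho$ generates $(\mu;\mu_0)$.*

For $d\in K$, duality gives $\sigma(d)=\min\{\mu^\top x:Ax=d,\ x\ge0\}$. So the two conditions ask that the inequality have some slack wherever $B_2$ approaches $K$, either at a point or at infinity.

*Proof.* By monotonicity in $\rho$ and Remark 2.2, it suffices to find one $\rho$ with $\sigma_\rho\ge\mu_0$ on $B$. Suppose there is none. Then for each positive integer $k$ there is $b^k\in B$ with $\sigma_k(b^k)<\mu_0$. By Lemma 3.1(i), $b^k\in B_2$ for all large $k$. By the definition of $\sigma_k$,
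$$\lambda^\top b^k<\mu_0\qquad\text{whenever }\lambda\in D_\mu\text{ and }k\ge\|\lambda\|_\infty. \tag{1}$$
After passing to a subsequence, we are in one of two cases.

- $b^k\to d\in\operatorname{cl}(B_2)$. Taking the limit in (1) for each fixed $\lambda\in D_\mu$ gives $\sigma(d)\le\mu_0$.
- $\|b^k\|\to\infty$ and $b^k/\|b^k\|\to d\in\operatorname{dir}(B_2)$. Dividing (1) by $\|b^k\|$ and taking the limit for each fixed $\lambda\in D_\mu$ gives $\sigma(d)\le0$.

In both cases $d\in K$ by Lemma 3.1(ii). This contradicts (C1) in the first case and (C2) in the second. $\square$

It remains to check that the hypotheses of [8] imply (C1) and (C2). Let
$$C:=\big(\operatorname{cl}(\mathbb R_{++}(B_2))\cap K\big)\setminus\{0\}.$$
If $0\notin\operatorname{cl}(B_2)$, then the sets $\operatorname{cl}(B_2)\cap K$ and $\operatorname{dir}(B_2)\cap K$ both lie in $C$.

The first corollary contains Corollaries 3.5 and 3.9 and Propositions 3.6 and 3.8 of [8].

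**Corollary 3.3.** *Suppose that $B_2$ is compact (possibly empty), or that $0\notin\operatorname{cl}(B_2)$ and $C=\emptyset$. Then every valid inequality satisfies the conclusion of Proposition 3.2.*

*Proof.* In either case the sets in (C1) and (C2) are empty. $\square$

The second corollary is the main result of [8]. With $\mathcal D_2=\emptyset$ it is [8, Proposition 3.11], and in general it is [8, Corollary 3.12]; see Remark 3.5 on the wording.

**Corollary 3.4.** *Let $0\notin\operatorname{cl}(B_2)$, and let $c^\top x\ge1$ be valid. Define $\sigma$ and $\sigma_\rho$ with $\mu=c$. Suppose that there are sets $\mathcal D_1,\mathcal D_2\subseteq K$ such that*

*(i) $C\subseteq\mathbb R_{++}(\mathcal D_1\cup\mathcal D_2)$;*

*(ii) $td\notin\operatorname{cl}(B_2)$ if $d\in\mathcal D_1$ and $0\le t<1$, or if $d\in\mathcal D_2\setminus\mathbb R_{++}(\mathcal D_1)$ and $t>0$;*

*(iii) $\sigma>1$ on $\mathcal D_1$ and $\sigma>0$ on $\mathcal D_2$.*

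*Then, for all sufficiently large $\rho$, we have $\inf_{b\in B}\sigma_\rho(b)\ge1$, and $\sigma_\rho$ is a CGF whose cut equals or dominates $c^\top x\ge1$.*

*Proof.* By (i), (iii) and positive homogeneity, $\sigma>0$ on $C$. This gives (C2). Next let $z\in\operatorname{cl}(B_2)\cap K\subseteq C$. By (i) and (ii), $z=td$ with $d\in\mathcal D_1$ and $t\ge1$. Hence $\sigma(z)=t\sigma(d)>1$, which gives (C1). Now apply Proposition 3.2. $\square$

**Remark 3.5.** Corollary 3.4 spells out two provisos that are missing from the printed statements in [8].

The first is $0\notin\operatorname{cl}(B_2)$. When $\mathcal D_1\ne\emptyset$, it follows from (ii) with $t=0$. It also excludes no case in which the conclusion is true: a finite-valued $\sigma_\rho$ is continuous and vanishes at $0$, so it cannot be at least $1$ on a set whose closure contains $0$. This obstruction is noted in [8, Remark 3.10]. It occurs for $A=[1]$, $B=\{1\}\cup(-1,0)$ and $c=1$, where (i)–(iii) hold with $\mathcal D_1=\mathcal D_2=\emptyset$.

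The second concerns $\mathcal D_2$. In [8, Corollary 3.12], only the points of $\mathcal D_2$ are required to avoid $\operatorname{cl}(B_2)$. Example 4.2 shows that the statement is false when read in this way, so (ii) imposes the requirement on the rays of $\mathcal D_2$ not already represented in $\mathcal D_1$. In [8], that corollary is deduced from Proposition 3.11 there and is described as equivalent to it. Everything that this deduction establishes is therefore covered by the case $\mathcal D_2=\emptyset$ above.

## 4 Necessary Conditions for Generating Inequalities by CGFs

We now show that the truncations $\sigma_\rho$ generate everything that a finite-valued function can generate, and that (C1) and (C2) become necessary once their inequalities are made weak. The proof adds the columns $\pm e_j$ at cost $\rho$, as in the classical big-$M$ or $\ell_1$-penalty method.

**Proposition 4.1.** *Suppose that some $f:\mathbb R^m\to\mathbb R$ generates $(\mu;\mu_0)$. Then*

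*(i) $\sigma_\rho\ge\mu_0$ on $B$ for all sufficiently large $\rho$;*

*(ii) $\sigma\ge\mu_0$ on $\operatorname{cl}(B)$, and $\sigma\ge0$ on $\operatorname{dir}(B)$;*

*(iii) if $\mu_0\ge0$, then $\sigma\ge0$ on $\operatorname{cl}(\mathbb R_{++}(B))$.*

*Proof.* Let $\rho\ge|f(\pm e_j)|$ for all $j$. Put $A':=[A,\ I,\ -I]$ and $\mu':=[\mu;\rho\mathbf 1;\rho\mathbf 1]$, where $\mathbf 1$ is the all-ones vector. Since $f(A'_i)\le\mu'_i$ for all $i$, the inequality $(\mu';\mu_0)$ holds on $S(A',B)$. So for each $b\in B$, the program
$$\min\{\mu'^\top y:A'y=b,\ y\ge0\},$$
which is always feasible, has value at least $\mu_0$. Its dual feasible region is exactly $D_{\mu,\rho}$, and duality gives (i).

The function $\sigma_\rho$ is now finite-valued, continuous and positively homogeneous. Hence (i) implies (ii) and (iii) with $\sigma_\rho$ in place of $\sigma$. Finally, $\sigma\ge\sigma_\rho$. $\square$

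For $\mu_0=1$, parts (ii) and (iii) give the necessary conditions of [8, Proposition 4.3 and Corollary 4.4]. We have assumed neither that the cut is extreme nor that $f$ is sublinear.

As in [8], the two sets of conditions leave the case of equality undecided. The following variant of [8, Examples 4.2 and 4.3] shows that both outcomes occur.

**Example 4.2.** Let $A$ be the $2\times2$ identity matrix, $c=[1;1]$, and
$$B=\{e_1,e_2\}\cup\{[1-t;\,-t^p]:0<t\le1/2\},\qquad p\in\{1,2\}.$$
The set $B$ is closed, $0\notin B$, and $c^\top x\ge1$ is valid. We have $\operatorname{cl}(B_2)\cap K=\{e_1\}$ and $\sigma(e_1)=1$, so (C1) just fails. For $\rho\ge1$,
$$\sigma_\rho(e_1)=\sigma_\rho(e_2)=1,\qquad \sigma_\rho([1-t;\,-t^p])=1-t+\rho t^p .$$
If $p=1$, then $\sigma_1$ generates the cut. If $p=2$, the last value is less than $1$ for $t<1/\rho$, so no CGF generates the cut, by Proposition 4.1(i).

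For $p=2$ we also have $C=\mathbb R_{++}(\{e_1\})$, $2e_1\notin\operatorname{cl}(B_2)$ and $\sigma(2e_1)=2$. Thus $\mathcal D_1=\emptyset$ and $\mathcal D_2=\{2e_1\}$ satisfy the printed hypotheses of [8, Corollary 3.12], although its conclusion fails. This justifies the second proviso in Remark 3.5.
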